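# SAME-SAMPLE RANK TRANSPORT: WHEN A MAXIMUM RESIDUAL CAN CERTIFY ITS OWN FIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistical rank transport refreshes a conformal threshold after a model update. It fits a map from cached to updated scores on one sample and takes the maximum residual on another. We ask which classes of maps need the second sample. Fit $r$ points by minimax regression, take the pointwise supremum of the optimal fits, and add the in-sample maximum residual. The probability that a fresh score exceeds this bound is dominated by $\mathrm{Beta}(1,r)$ for every data law, as it is with an independent sample, if and only if the closure of the class is closed under pointwise maxima. Arbitrary monotone maps can therefore be fitted at no cost, while affine maps cannot. In general the cost is governed by a one-sided Helly number $d$. The worst-case mean exceedance is asymptotically inflated by a factor between $1+\frac12+\dots+\frac1d$ and $d$. Both ends are attained, and the factor equals $d$ for every convex class. We also give finite-sample bounds on all moments, with asymptotically sharp constants. For monotone transport, these results give a one-sample refresh with the same coverage guarantee as the two-sample method.

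## 1 INTRODUCTION

A conformal threshold is an order statistic of calibration scores, so it must be refreshed when the model changes. Anonymous (2027) avoids rescoring the whole calibration set. That method fits a monotone map on $r_T$ examples and takes its maximum residual on $r_E$ further examples. The number of calibration scores outside the resulting envelope is dominated by $\mathrm{BetaBin}(n,1,r_E)$, and only a block near the threshold is rescored.

That paper describes the independence of its two samples as essential, because in-sample residuals are optimistic. The concern is reasonable. Monotone maps have infinite dimension, and a fitted map can depend on every observation. We show that reuse does fail for least-squares isotonic regression: the exceedance probability need not even tend to zero.

A different monotone fit behaves otherwise. Given cached scores $a_i$ and updated scores $b_i$ for $r$ examples, set

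$$2\widehat\varepsilon=\max_{a_i\le a_j}(b_i-b_j),\qquad u(a)=\min_{a_i\ge a}b_i+2\widehat\varepsilon,\qquad \ell(a)=\max_{a_i\le a}b_i-2\widehat\varepsilon, \tag{1}$$

with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The function $u$ is the largest minimax isotonic fit plus its own maximum residual. Its exceedances obey the $\mathrm{BetaBin}(n,1,r)$ bound with no correction for fitting. The same construction with the two-parameter class of affine maps can double the exceedance rate. Dimension therefore does not explain the cost of reuse.

We establish three results. First, reuse is free exactly for classes closed under maxima, and every other class pays a factor of at least $3/2$. Second, a one-sided Helly number determines the factor for convex classes and gives sharp bounds on means and higher moments in general. Third, conformal validity needs only the upper envelope, so monotone rank transport needs only one sample.

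## 2 Related work and problem setup

The beta law for a sample maximum goes back to Wilks (1941). Tukey (1947) and Fraser (1951) extended it to blocks constructed one after another. Our sufficiency proof uses their principle. The step specific to this problem is that, for a class closed under maxima, the points can be sorted by their final residuals without knowing which unexposed points belong to the fitting sample. Reiß and Selk (2017) use related stopping arguments for monotone and Hölder boundary estimators.

The closest same-sample guarantees come from scenario optimization (Campi & Garatti, 2008). For minimax regression on $p$ basis functions, Garatti et al. (2019) show under regularity conditions that the two-sided violation probability is $\mathrm{Beta}(p+1,r-p)$. Stable compression replaces dimension by the number of observations that determine the decision (Bousquet et al., 2020; Campi & Garatti, 2023). These bounds can be vacuous for (1), where all $r$ observations may be needed. Moreover, a point below $u$ can change $u$, and Calafiore (2026) shows by example that beta bounds can fail when accepted points change the decision.

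We count violations by the double counting of Gärtner and Welzl (2001). Our branching step resembles Lemma 12 of Gärtner et al. (2015), which assumes nondegeneracy and a locality axiom that fails here. Coupon-collector lower bounds involving a Helly-type number appear in Bousquet et al. (2020). To our knowledge, the characterization of free reuse and the sharp constants below are new.

Let $z=(a,b)\in\mathcal A\times\mathbb R$ have law $P$. Here $b$ is the updated score and $a$ is the cached information, such as one or several earlier scores. A *transport class* $\mathcal H$ is a nonempty set of functions $\mathcal A\to\mathbb R$ that is closed under adding constants. Its closure under pointwise convergence is $\overline{\mathcal H}$. The *probe sample* $T$ consists of $r$ iid pairs, and the calibration sample consists of $n$ further iid pairs. Repeated pairs count as distinct elements. We assume that the function $\Gamma$ in (4) is measurable in the data.

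## 3 Statistical envelopes from a single sample

### 3.1 Minimax fits and the upper Helly number

Write $\|h\|_T=\max_{i\in T}|b_i-h(a_i)|$, and define

$$\widehat\varepsilon=\inf_{h\in\mathcal H}\|h\|_T,\qquad u(a)=\widehat\varepsilon+\lim_{\eta\downarrow0}\ \sup\{h(a):h\in\mathcal H,\ \|h\|_T\le\widehat\varepsilon+\eta\}. \tag{2}$$

The lower envelope $\ell$ is defined symmetrically. For nondecreasing maps these formulas give (1), and the extreme minimax fits are classical (Ubhaya, 1974).

A point $(a,b)$ *exceeds* $T$ if $b>u(a)$. Let $P^+$ be the probability, given $T$, that a fresh point exceeds $T$. Let $V^+$ count the calibration points that do. Define $P^-$ and $V^-$ from the event $b<\ell(a)$. A map fixed in advance has worst-case mean exceedance $1/(r+1)$, so we measure the cost of reuse by

$$\kappa(\mathcal H)=\limsup_{r\to\infty}\ (r+1)\sup_P\mathbb E P^+. \tag{3}$$

Every minimax fit $h$ satisfies $h+\widehat\varepsilon\le u$. Lower bounds on $\kappa$ therefore apply however one chooses among the optimal fits.

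For finite nonempty collections of pairs $I$ and $J$, put

$$\Gamma(I,J)=\inf_{h\in\mathcal H}\Big[\max_{i\in I}\big(b_i-h(a_i)\big)-\min_{j\in J}\big(b_j-h(a_j)\big)\Big]\in[-\infty,\infty). \tag{4}$$

We call the bracket the *gap* of $h$ on $(I,J)$. The function $\Gamma$ is nondecreasing in both collections, and $\Gamma(T,T)=2\widehat\varepsilon$.

**Lemma 1** (Exceedance criterion). *A point $z$ exceeds $T$ if and only if $\Gamma(T\cup\{z\},T)>\Gamma(T,T)$.*

The *upper Helly number* $d(\mathcal H)$ is the least $d\ge1$ such that every pair $(I,J)$ admits a nonempty $I'\subseteq I$ with $|I'|\le d$ and $\Gamma(I',J)=\Gamma(I,J)$. It is infinite if no such $d$ exists. It counts only the points that press on the band from above.

### 3.2 Classes that need no second sample

**Theorem 2** (Free reuse). *The following are equivalent.*

1. *$\overline{\mathcal H}$ is closed under pointwise maxima.*
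2. *$d(\mathcal H)=1$.*
3. *For every $P$, $r$, and $n$, we have $V^+\preceq_{\rm st}\mathrm{BetaBin}(n,1,r)$ and $P^+\preceq_{\rm st}\mathrm{Beta}(1,r)$.*
4. *$\kappa(\mathcal H)<3/2$.*

*If these hold and the law of $b$ given $a$ has no atoms, then the law of $V^+$ is within total variation distance $\mathbb P(\widehat\varepsilon=0)$ of $\mathrm{BetaBin}(n,1,r)$.*

The last statement shows that the guarantee does not come from a conservative envelope. For continuous scores, slack arises only when the class interpolates the probes.

The theorem covers monotone maps on any partial order, Lipschitz maps with a given constant, and convex maps in any dimension. It also shows that enlarging a class can remove its optimism. Adding all finite maxima to any class makes reuse free and cannot increase $\widehat\varepsilon$.

**Corollary 3** (Both sides free). *Both $P^+$ and $P^-$ are dominated by $\mathrm{Beta}(1,r)$ for all $P$ and $r$ if and only if*

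$$\overline{\mathcal H}=\{h:\ h(a)-h(a')\le c(a,a')\text{ for all }a,a'\}$$

*for some $c:\mathcal A^2\to(-\infty,\infty]$.*

Monotonicity and Lipschitz continuity are both constraints of this form.

### 3.3 The cost of reuse for other classes

Let $H_d=\sum_{i=1}^d1/i$, with $H_\infty=\infty$.

**Theorem 4** (Cost of reuse). *Every transport class with $d=d(\mathcal H)\le\infty$ satisfies*

$$H_d\le\kappa(\mathcal H)\le d. \tag{5}$$

*If $\mathcal H$ is a convex set, then $\kappa(\mathcal H)=d$. For every finite $d$, some class with upper Helly number $d$ has $\kappa(\mathcal H)=H_d$.*

The lower bound embeds a coupon collector in the class. Its $d$ coupon types are sites that together hold up the radius. When the collection is completed, each type seen exactly once produces a leave-one-out exceedance. The expected number of such types is $H_d$.

### 3.4 Training-conditional tails

A contamination allowance requires a tail bound as well as a mean.

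**Theorem 5** (Sharp moments). *If $d=d(\mathcal H)<\infty$, then for all $P$, $r$, integers $\nu\ge1$, and $x\ge1$,*

$$\mathbb E(P^+)^\nu\le d^\nu\binom{r+\nu}{\nu}^{-1},\qquad \mathbb P\Big\{P^+\ge\frac{dx}{r+1}\Big\}\le xe^{1-x}. \tag{6}$$

*For each $d\ge2$, the concave functions on $\mathbb R^{d-1}$ have upper Helly number $d$. For this class there are laws $P_r$ under which $rP^+$ converges to $d\cdot\mathrm{Exp}(1)$, in distribution and in every moment.*

The moment bounds in (6) are the moments of $d\cdot\mathrm{Beta}(1,r)$. At confidence $1-\delta$, the resulting bound on $P^+$ has leading term $d\log(1/\delta)/r$ as $\delta\to0$. The second assertion shows that this term cannot be improved in general. In particular, the rate $(d+\log(1/\delta))/r$ of scenario optimization does not extend to these classes.

## 4 Monotone transport as a special case

### 4.1 Limits of reuse

Theorem 2 concerns one particular fit and one side of the band. Both restrictions matter.

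**Proposition 6** (Failure modes). *Let $\mathcal H$ be the nondecreasing maps on $\mathbb R$.*

1. *For every $r$, there is a law under which a fresh score exceeds the least-squares isotonic fit plus its in-sample maximum absolute residual with probability at least $1/(4e)$.*
2. *There are laws $P_r$ under which $r(P^++P^-)$ converges in distribution to $2\cdot\mathrm{Exp}(1)$.*

The union bound $\mathbb P(P^++P^->p)\le2(1-p/2)^r$ therefore has the correct exponent on the scale $p\asymp1/r$. An independent sample remains useful when two-sided containment is the goal.

### 4.2 One-sample indexed refresh

Conformal coverage needs only the upper side. Put

$$k=\lceil(n+1)(1-\alpha)\rceil,\qquad m=\min\{v:\mathbb P(\mathrm{BetaBin}(n,1,r)>v)\le\delta\},$$

and let $j=k+m$. If $j>n$, use full recalibration. Otherwise, index the calibration points in cached order and write $\ell_i=\ell(a_i)$ and $u_i=u(a_i)$. Rescore the contiguous block

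$$B=\{i:u_i\ge\ell_j,\ \ell_i\le u_j\},$$

and clip each new score to $[\ell_i,u_i]$. Let $\widetilde q$ be the clipped score of rank $j-\#\{i:u_i<\ell_j\}$ within $B$. This is the deterministic interval refresh of Anonymous (2027), applied to clipped scores.

**Theorem 7** (One-sample refresh). *With out-of-range order statistics read as $\pm\infty$,*

$$b_{(k+m-V^+)}\le\widetilde q\le b_{(k+m+V^-)}. \tag{7}$$

*Hence $\widetilde q\ge b_{(k)}$ with probability at least $1-\delta$, and marginal coverage is at least $1-\alpha-\delta$. The refresh uses $r+|B|$ updated-model evaluations.*

*Suppose also that $r\ge2$, that $|b-h^*(a)|\le\varepsilon^*$ almost surely for some nondecreasing $h^*$, and that $h^*(a)$ has a density bounded by $\rho$. Then*

$$\mathbb E|B|\le1+\frac{4n}{r+1}+12n\rho\varepsilon^*. \tag{8}$$

The procedure does not use $h^*$, $\varepsilon^*$, or $\rho$.

## 5 Design calculations

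Table 1 gives the cost of reuse for several classes. Appendix E verifies the entries.

| Transport class | $\kappa=d$ |
|---|---|
| Nondecreasing in any number of cached scores | $1$ |
| Convex functions on $\mathbb R^p$ | $1$ |
| Affine functions on $\mathbb R$ | $2$ |
| Polynomials of degree at most $D$ on $\mathbb R$ | $\lceil D/2\rceil+1$ |
| Concave functions on $\mathbb R^p$ | $p+1$ |
| $h_1(a^{(1)})+h_2(a^{(2)})$ with $h_1,h_2$ nondecreasing | $\infty$ |

Table 1: Exact cost of reuse. The last class is contained in the first.

The MMLU design of Anonymous (2027) has $n=10{,}000$, $\delta=0.0025$, $r_T=64$, and $r_E=600$, which gives allowance $102$. With the same $664$ evaluations, Theorem 7 fits on all of them and has allowance $92$.

That paper bounds the expected block size by $2m+1+4n\rho\varepsilon$, conditionally on its fitted map and radius. In this design its term $2m$ is $204$, while the corresponding term in (8) is about $60$. The radius term in (8) has a larger constant and refers to a different map, so neither bound dominates the other.

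## 6 Discussion, limitations, and conclusion

A minimax transport can be certified on its own sample at no cost precisely when its class is, up to closure, closed under maxima. Otherwise the upper Helly number controls the optimism, and it gives the exact factor for convex classes.

The lower bounds concern minimax fits, and they use laws that depend on $r$. For a given nonconvex class, (5) locates $\kappa$ only within an interval. Like any maximum-residual envelope, (1) is sensitive to outliers, and it can be wider than a two-sample envelope where the local noise is small. We report no experiments. The numbers in Section 5 are calculations, and the saving in allowance is modest when $r_T$ is already small.

## A Proofs for free reuse

*Proof of Lemma 1.* Suppose $b\le u(a)$. For every $\eta>0$, some $h$ has $\|h\|_T\le\widehat\varepsilon+\eta$ and $b-h(a)\le\widehat\varepsilon+\eta$. Its gap on $(T\cup\{z\},T)$ is at most $2\widehat\varepsilon+2\eta$. Hence $\Gamma(T\cup\{z\},T)\le2\widehat\varepsilon$.

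Conversely, suppose $\Gamma(T\cup\{z\},T)\le2\widehat\varepsilon$. Choose $h$ with gap at most $2\widehat\varepsilon+\eta$, and shift it so that its smallest residual on $T$ is $-\widehat\varepsilon$. Then $\|h\|_T\le\widehat\varepsilon+\eta$ and $b\le h(a)+\widehat\varepsilon+\eta$. Letting $\eta\downarrow0$ gives $b\le u(a)$. □

*Proof of Theorem 2.* Since $\Gamma$ involves finitely many sites, replacing $\mathcal H$ by $\overline{\mathcal H}$ leaves it unchanged. Write $R_J(z)=\Gamma(\{z\},J)$.

**(1)⇒(2).** Let $t>\max_{z\in I}R_J(z)$. For each $z\in I$, choose a function whose smallest residual on $J$ is zero and whose residual at $z$ is below $t$. The pointwise maximum of these functions has nonnegative residuals on $J$ and residuals below $t$ on $I$. Thus $\Gamma(I,J)=\max_{z\in I}R_J(z)$.

**(2)⇒(1).** Let $f,g\in\overline{\mathcal H}$, and let $J$ be the graph of $\max(f,g)$ over a finite set of sites. For $z\in J$, whichever of $f$ and $g$ is larger at its site shows that $R_J(z)\le0$. Hence $\Gamma(J,J)=0$. Members of $\mathcal H$ therefore approximate $\max(f,g)$ on every finite set.

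**(2)⇒(3).** By Lemma 1 and $d=1$, a point $z$ exceeds $T$ exactly when

$$R_T(z)>\max_{y\in T}R_T(y)=2\widehat\varepsilon. \tag{9}$$

We use two facts about collections $J\supseteq T$.

(a) We have $R_T\le R_J$ everywhere, and $R_J\ge0$ on $J$.

(b) If $R_J>0$ on $J\setminus T$, then $R_J=R_T$ everywhere.

Fact (a) is immediate from (4). For (b), fix $h$ and let $y$ minimize its residual over $J$. Then $R_J(y)=0$, so $y\in T$. Thus every $h$ has the same smallest residual on $J$ as on $T$.

Pool the probe and calibration samples in random order, and condition on the pool. Then $T$ is a uniformly random $r$-subset of the $r+n$ points. We expose membership in $T$ one point at a time. Let $U$ be the set of unexposed points and put $J=T\cup U$. The set $J$ is known, since it is the pool with the exposed nonmembers removed. Expose next a point $z\in U$ that minimizes $R_J$, breaking ties by index.

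This point minimizes $\max(R_T,0)$ over $U$. Indeed, if $R_J(z)=0$, then $R_T(z)\le0$ by (a). Otherwise $R_J>0$ on $U\supseteq J\setminus T$, and $R_J=R_T$ by (b). The exposure order therefore sorts the pool by $\max(R_T,0)$. By (9), every exceeding point comes after all members of $T$.

Each choice depends only on memberships already exposed. The membership sequence is consequently a uniformly random arrangement of $r$ ones and $n$ zeros. Its number $V_0$ of trailing zeros satisfies

$$\mathbb P(V_0\ge v)=\binom{n+r-v}{r}\Big/\binom{n+r}{r},\qquad 0\le v\le n,$$

which is the $\mathrm{BetaBin}(n,1,r)$ law. We have shown that $V^+\le V_0$. Dividing by $n$ and letting $n\to\infty$ gives the bound on $P^+$.

If $\widehat\varepsilon>0$, a trailing point that does not exceed $T$ satisfies $b=u(a)$. This is a null event when $b$ given $a$ has no atoms, which proves the total variation statement.

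**(3)⇒(4)⇒(2).** Statement (3) gives $\kappa\le1$. If $d\ge2$, Theorem 4 gives $\kappa\ge3/2$. The proof of Theorem 4 does not use the present theorem. □

*Proof of Corollary 3.* Apply Theorem 2 to $\mathcal H$ and to $-\mathcal H$. Both dominations hold exactly when $\overline{\mathcal H}$ is closed under maxima and minima. Difference constraints are preserved by both operations.

The converse is the classical lattice approximation argument. Put $c(a,a')=\sup_{h\in\mathcal H}[h(a)-h(a')]$, and let $f$ satisfy these constraints. Fix a finite set $F$ and $\eta>0$. For $a,a'\in F$, choose $h_{a,a'}\in\mathcal H$ equal to $f$ at $a$ and at most $f+\eta$ at $a'$. Then $\max_a\min_{a'}h_{a,a'}$ belongs to $\overline{\mathcal H}$ and lies between $f$ and $f+\eta$ on $F$. Hence $f\in\overline{\mathcal H}$. □

## B Proofs for moments and tails

For a collection $W$ with $|W|>\nu$, let $N_\nu(W)$ count the $\nu$-subsets $S$ all of whose points exceed $W\setminus S$. If $W$ consists of $r+\nu$ iid points, exchangeability gives

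$$\mathbb E(P^+)^\nu=\binom{r+\nu}{\nu}^{-1}\mathbb EN_\nu(W). \tag{10}$$

*Proof of (6).* We show that $N_\nu(W)\le d^\nu$ by induction, starting from $N_0=1$. Choose $I\subseteq W$ with $|I|\le d$ and $\Gamma(I,W)=\Gamma(W,W)$. Let $S$ be counted by $N_\nu(W)$, and put $T=W\setminus S$.

For small $\eta$, definition (2) shows that every $h$ with $\|h\|_T\le\widehat\varepsilon+\eta$ has positive residuals on $S$. Its gap on $(T,W)$ is then at most $2\widehat\varepsilon+2\eta$. With Lemma 1, this gives

$$\Gamma(T,W)=\Gamma(T,T)<\Gamma(W,W)=\Gamma(I,W).$$

Thus $I\not\subseteq T$, and $S$ contains some $z\in I$. The set $S\setminus\{z\}$ is counted by $N_{\nu-1}(W\setminus\{z\})$. Summing over $z\in I$ completes the induction, and (10) gives the moment bound.

The variable $Y=(r+1)P^+/d$ therefore satisfies $\mathbb EY^\nu\le\nu!$. So $\mathbb Ee^{\theta Y}\le1/(1-\theta)$ for $0\le\theta<1$. Markov's inequality with $\theta=1-1/x$ gives the tail bound. □

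**Lemma 8** (Sparse cells). *Fix $d,\nu\ge1$ and put $K=\lceil r^{(2d+3)/(2d+1)}\rceil$. Draw $r+\nu$ points uniformly from $K$ cells of $d+1$ atoms each. With probability tending to one, no cell receives more than $d+1$ draws, and at least $\nu$ cells have all their atoms drawn.*

*Proof.* The probability that some cell receives $d+2$ draws is $O(r^{d+2}/K^{d+1})=o(1)$. Let $X$ count the $(d+1)$-subsets of draws that fill a cell. Its mean has order $r^{d+1}/K^d\to\infty$. Disjoint subsets give independent indicators. Two distinct overlapping subsets can both be counted only if their union lies in one cell, so these pairs contribute $O(r^{d+2}/K^{d+1})$ to the variance. Hence $\operatorname{Var}X\le\mathbb EX+o(1)$, and Chebyshev's inequality applies. □

*Proof of sharpness in Theorem 5.* Define

$$C_I(a)=\max\Big\{\sum_{i\in I}\theta_ib_i:\ \theta\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_ia_i=a\Big\},$$

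with value $-\infty$ when the program is infeasible. Every concave majorant of $I$ is at least $C_I$. By linear programming duality, $C_I$ is the infimum of the affine majorants of $I$. Finite minima of affine functions are concave, so

$$\Gamma(I,J)=\max_{j\in J}\,[C_I(a_j)-b_j].$$

A basic optimal solution has at most $d$ nonzero weights. The upper Helly number is therefore at most $d$.

Choose centers $o_1,\dots,o_K\in\mathbb R^{d-1}$ at mutual distance at least $3$. Inscribe a regular simplex in the unit sphere about each center. Cell $c$ has a *high* atom $(v,-|v|^2)$ at each of its $d$ vertices. These atoms lie on the affine function

$$\pi_c(a)=|a-o_c|^2-|a|^2-1.$$

The cell also has a *low* atom $(o_c,\pi_c(o_c)-g_c)$, where $g_c>0$. Atoms of other cells lie at least $3$ below $\pi_c$.

Let $\beta_v$ be the barycentric coordinate of a vertex $v$ of cell $c$. The affine function $\pi_c-dg_c\beta_v$ passes through every atom of that cell except the one at $v$. Choose the $g_c$ distinct and small enough that all these functions stay above the atoms of other cells.

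Now let $J\subseteq I$ be collections of atoms. A high atom of $J$ contributes $0$ to $\Gamma(I,J)$. The low atom of cell $c$ contributes $g_c$ if $I$ contains all high atoms of the cell, and $0$ otherwise.

Let $P_r$ be uniform on the atoms. On the event in Lemma 8, take the $\nu$ filled cells with the largest $g_c$, and form $S$ from one high atom of each. By Lemma 1, all $d^\nu$ such sets are counted by $N_\nu(W)$. Equations (6) and (10) give $\mathbb E(rP^+)^\nu\to d^\nu\nu!$, and these moments determine $d\cdot\mathrm{Exp}(1)$. The case $\nu=1$ also shows that the upper Helly number is at least $d$. □

## C Proof of Theorem 4

The bound $\kappa\le d$ is (6) with $\nu=1$. Taking $a$ constant and $b$ continuous gives $\kappa\ge1$. We may therefore assume $d\ge2$.

### C.1 A planted distribution

By the definition of $d$, there are collections $I=\{(a_i,b_i)\}_{i=1}^s$ and $J$ such that

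$$\Gamma(I\setminus\{i\},J)<\gamma:=\Gamma(I,J)\qquad\text{for every }i\le s. \tag{11}$$

Here $s=d$ if $d$ is finite, and $s$ can be taken arbitrarily large otherwise. For $w\in\mathbb R^s$, put $\Phi(w)=\Gamma(\{(a_i,w_i)\}_{i\le s},J)$. This function is nondecreasing, satisfies $\Phi(w+t\mathbf 1)=\Phi(w)+t$, and is finite at $\mathbf b=(b_1,\dots,b_s)$. It is therefore finite and continuous everywhere.

Fix $L$, put $\lambda=L^{-1/2}$, and fix heights $y_{i,1}>\dots>y_{i,L+1}$ for each $i$. Let $P_r$ give mass $\lambda/(r+1)$ to each *high* atom $(a_i,M+y_{i,j})$ with $j\le L$. It spreads the remaining mass evenly over $J$. For a sample $W$, let $w_i(W)$ be the greatest height drawn at site $i$, or $y_{i,L+1}$ if there is none.

**Lemma 9** (Planted exceedances). *The following holds for all large $M$, uniformly in $r$. Suppose that $W$ contains every point of $J$ and a high atom at every site. If $z\in W$ is high and $\Phi(w(W\setminus\{z\}))<\Phi(w(W))$, then $z$ exceeds $W\setminus\{z\}$.*

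*Proof.* There are finitely many height vectors. Choose $\eta>0$ smaller than every positive difference between their $\Phi$-values. For each height vector $w$, fix $h_w\in\mathcal H$ whose gap is below $\Phi(w)+\eta$. Take $M$ so large that, under every $h_w$, each high atom has a larger residual than each point of $J$. With $T=W\setminus\{z\}$, the function $h_{w(T)}$ then gives

$$\Gamma(T,T)\le M+\Phi(w(T))+\eta<M+\Phi(w(W))\le\Gamma(W,T).$$

Apply Lemma 1. □

Let $W$ consist of $r+1$ draws, and let $r\to\infty$. All points of $J$ appear with probability tending to one. The high-atom counts converge in total variation to independent Poisson variables of mean $\lambda$.

Represent these counts by $s$ independent unit-rate Poisson processes. An arrival of process $i$ in $((j-1)\lambda,j\lambda]$, for $j\le L$, is a draw of height $y_{i,j}$. Let $\sigma_i<\sigma_i'$ be the first two arrival times of process $i$, and put $\tau=\max_i\sigma_i$. By (10) and Lemma 9,

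$$\kappa\ge\sum_{i=1}^s\mathbb P\{\tau\le L\lambda,\text{ and deleting the first arrival of process }i\text{ lowers }\Phi(w(W))\}. \tag{12}$$

### C.2 The harmonic lower bound

The set $\{w\le\mathbf b:\Phi(w)\ge\gamma\}$ is closed and nonempty. It is also bounded below. Indeed, (11) supplies for each $i$ a function whose gap is below $\gamma$ whenever $w\le\mathbf b$ and $w_i$ is sufficiently negative.

Let $w^0$ minimize $\sum_iw_i$ over this set, and let $e_i$ be the $i$th coordinate vector. Minimality gives

$$\omega(t):=\gamma-\max_i\Phi(w^0-te_i)>0\qquad\text{for all }t>0.$$

Set $t_{L+1}=1$, $t_j=\frac12\min\{t_{j+1},\omega(t_{j+1})\}$, and $y_{i,j}=w_i^0-t_j$.

Suppose that $\tau\in((j-1)\lambda,j\lambda]$ with $j\le L$, and that $\sigma_i'>\tau+\lambda$. Then $w(W)\ge w^0-t_j\mathbf 1$, so $\Phi(w(W))\ge\gamma-t_j$. After the first arrival of process $i$ is deleted, the height vector is at most $w^0-t_{j+1}e_i$. Its value is then at most $\gamma-\omega(t_{j+1})<\gamma-t_j$, so the event in (12) occurs. Letting $L\to\infty$,

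$$\kappa\ge s\,\mathbb P(\sigma_1'>\tau)=s\int_0^\infty xe^{-x}(1-e^{-x})^{s-1}\,dx=H_s.$$

The last equality is the formula for the mean of the maximum of $s$ standard exponentials.

### C.3 Convex classes

If $\mathcal H$ is convex, then $\Phi$ is convex, because the gap is jointly convex in $(w,h)$. Choose $\zeta>0$ with $\Gamma(I\setminus\{i\},J)<\gamma-\zeta$ for all $i$. Take any strictly decreasing heights $y_{i,j}\in[b_i,b_i+\zeta]$.

For every height vector $w$, the convex nonincreasing function $t\mapsto\Phi(w-te_i)$ is at least $\gamma$ at zero and below $\gamma$ for large $t$. It is therefore strictly below its initial value for every $t>0$. The event in (12) thus occurs whenever $\tau\le L\lambda$ and $\sigma_i'>\sigma_i+\lambda$. This has probability tending to one as $L\to\infty$, so $\kappa\ge s$.

### C.4 A class attaining the harmonic bound

On $\mathcal A=\{0,\dots,d\}$, let $\mathcal H$ consist of the constant shifts of $f_i(a)=-\mathbf 1\{a=i\}$, for $1\le i\le d$. Keeping one point of largest residual for each $f_i$ shows that $d(\mathcal H)\le d$. The collections $I=\{(i,0)\}_{i=1}^d$ and $J=\{(0,0)\}$ satisfy (11), so equality holds.

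Let $G_i$ be the distribution function of $b-f_i(a)$. Some shifted $f_i$ is a minimax fit, and therefore

$$P^+\le Q:=\max_{i\le d}\ \min_{(a,b)\in T}\,[1-G_i(b-f_i(a))].$$

Set $Q=1$ for an empty sample. For $0<p<1$, the event $Q\le p$ says that $T$ meets $d$ given sets, each of probability at least $p$.

Give $T$ a Poisson size with mean $r'$. The counts in the cells generated by these sets are then independent. Increasing events of independent variables are positively correlated (Harris, 1960), so $\mathbb P(Q\le p)\ge(1-e^{-r'p})^d$. Integrating gives $\mathbb EQ\le H_d/r'$.

Since $Q$ cannot increase when points are added, a sample of fixed size $r$ satisfies

$$\mathbb EQ\cdot\mathbb P\{\mathrm{Poisson}(r')\le r\}\le H_d/r'.$$

Taking $r'=r-r^{2/3}$ gives $\kappa\le H_d$. □

## D Proofs for monotone transport

*Proof of Proposition 6.* For the first claim, let $a$ be uniform on $\{1,\dots,r\}$ and let $b=2a+\xi$, where $\xi$ is an independent fair bit. The means at the observed sites are increasing, so they are the least-squares isotonic fit. Every in-sample residual has absolute value below $1$. A fresh point has residual $1$ if its bit is $1$ and its site holds exactly one probe, with bit $0$. This has probability $\frac14(1-1/r)^{r-1}\ge1/(4e)$.

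For the second claim, apply Lemma 8 with $d=1$. Cell $c$ has atoms $(2c,2c+g_c)$ and $(2c+1,2c)$, with distinct $g_c\in(0,1)$. By (1), $2\widehat\varepsilon$ is the largest $g_c$ among filled cells, or zero if there is none. Delete either atom from each of the $\nu$ filled cells with the largest $g_c$. Every deleted atom lies outside the band built from the remaining points.

The double counting behind (10) now gives $\liminf_r\mathbb E[r(P^++P^-)]^\nu\ge2^\nu\nu!$. Corollary 3 and Minkowski's inequality give the matching upper bound. The method of moments completes the proof. □

*Proof of Theorem 7.* Clip all $n$ scores to their intervals. Both endpoint sequences are nondecreasing, so the $j$th smallest clipped score lies in $[\ell_j,u_j]$. Clipped scores to the left of $B$ are below $\ell_j$, and those to the right are above $u_j$. Thus $\widetilde q$ is the $j$th smallest of all the clipped scores. Clipping lowers $V^+$ scores and raises $V^-$ scores, which proves (7).

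Theorem 2 gives $\mathbb P(V^+>m)\le\delta$. A fresh score exceeds $b_{(k)}$ with probability at most $\alpha$, so a union bound gives the coverage claim.

For (8), let $G$ be the distribution function of $h^*(a)$ and put $x=G(h^*(a))$. These coordinates are uniform, and almost surely they have the same order as the cached scores. Also $\widehat\varepsilon\le\varepsilon^*$.

Fix $i<j$. Suppose probes fall between $x_i$ and $x_j$, and let $a'$ and $a''$ be the first and last of their cached scores. Equation (1) gives

$$u_i\le h^*(a')+3\varepsilon^*,\qquad \ell_j\ge h^*(a'')-3\varepsilon^*.$$

Hence $i\in B$ forces the $x$-range of these probes to be at most $\Delta=6\rho\varepsilon^*$.

Condition on the calibration sample and on the number of probes in $(x_i,x_j)$. If there are at least two, their spacings are exchangeable. Their range then has the same law as the distance from the second probe to $x_j$. In every case, the conditional probability that $i\in B$ is at most the probability that $(x_i,x_j-\Delta)$ holds at most one probe. Therefore

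$$\mathbb P(i\in B)\le\mathbb P(x_j-x_i\le\Delta+Y),$$

where $Y$ is the second smallest of $r$ independent uniforms, independent of the calibration sample.

The difference $x_j-x_i$ has the law of the $(j-i)$th smallest of $n$ uniforms. Summing over $i<j$ gives at most $n(\Delta+2/(r+1))$. The indices $i>j$ satisfy the same bound, and the index $j$ contributes one. □

## E Upper Helly numbers in Table 1

Each class in the table is a convex set, so $\kappa=d$ by Theorem 4. The first two classes are closed under maxima. Appendix B treats concave functions, and affine functions are the polynomial case $D=1$.

**Polynomials.** By duality, $\Gamma(I,J)$ is the largest difference in mean height between probability weights on $I$ and on $J$ whose first $D$ site moments agree. If no such weights exist, it is $-\infty$ and any single point of $I$ attains it. Otherwise a basic optimal solution has at most $D+2$ nonzero weights.

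If its two site distributions coincide, one point of $I$ attains the value. If they differ, their difference annihilates all polynomials of degree at most $D$, so it changes sign at least $D+1$ times. The $D+2$ points then alternate between $I$ and $J$, and at most $\lceil D/2\rceil+1$ of them belong to $I$.

Conversely, for $D\ge1$, assign $D+2$ ordered sites alternately to $I$ and $J$, starting with $I$. Give them heights $1$ on $I$ and $0$ on $J$. The divided-difference weights give $\Gamma(I,J)=1$. Deleting any point of $I$ permits exact interpolation, so (11) holds with $s=\lceil D/2\rceil+1$.

**Additive monotone maps.** For $s\ge2$, place $I$ at the sites $(i,i)$ with height $1$, and place $J$ at the sites $(i,i+1\bmod s)$ with height $0$, for $0\le i<s$. Every additive function has the same sum over the two sets of sites, so its gap is at least $1$.

View the sites as edges of a bipartite graph on the coordinate values. They form one cycle. Deleting a point of $I$ leaves a path, on which an additive function can interpolate the heights. Now add $\Lambda(a^{(1)}+a^{(2)})$ to all heights and to all $s$ interpolants. For large $\Lambda$, their components are nondecreasing. Thus (11) holds for every $s$, and $d=\infty$. □
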